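# Extreme value inference for heterogeneous power law data without independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $p$ observations whose power law is generated by heterogeneity, in the sense that the quantiles of the marginal distributions obey it, and we allow arbitrary dependence. Suppose the marginals are assigned to the coordinates at random, independently of the copula variables. Under bias, stability and nondegeneracy conditions, the Hill estimator based on $k$ upper order statistics is then asymptotically mixed normal, and the i.i.d. confidence interval is asymptotically valid. The assignment need not be uniform. It suffices that its relative entropy is $o(\min\{p/\lambda,\sqrt k\})$, where $\lambda=O(p)$ measures the dependence. If $\lambda=o(p)$, the approximation holds for all but a fraction $\exp(-c\min\{p/\lambda,\sqrt k\})$ of the fixed assignments. This exponent has the optimal order when $k$ is a power of $p$ and $\lambda$ is at least of order $\sqrt k$. In the heterogeneous scales model, with noise lighter tailed than the scales, the variance reduction factor is a Gini index of the realized noise. For identically distributed noise, the normal limit known under independence persists for almost all assignments whenever the pairwise maximal correlations vanish on average, however slowly.

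*MSC2020 subject classifications.* Primary 62G32, 62G20; secondary 60F05, 60F10.

*Key words and phrases.* Cross-sectional dependence, heterogeneous scales model, Hill estimator, random permutation, relative entropy.

## 1. Introduction

Consider a cross-section $X_1,\dots,X_p$, such as the losses of $p$ stocks on one day, whose largest values follow a power law with extreme value index $\gamma>0$. For i.i.d. data, the Hill (1975) estimator based on $k$ upper order statistics has asymptotic variance $\gamma^2/k$; see de Haan and Ferreira (2006). Einmahl and He (2023b) showed that for independent data with different distributions this becomes $\gamma^2(1-R(1,1))/k$, where $R(1,1)\in[0,1]$ measures heterogeneity. Their leading example is the heterogeneous scales model, in which i.i.d. noise variables are multiplied by power law scales, arranged by an unknown permutation. He and Einmahl (2024) treat independent data with a real-valued index.

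Independence is hard to defend for such data. The standard theory for dependent extremes uses a time order and a mixing condition; see Hsing (1991), Drees (2000) and, for heteroscedastic series, Bücher and Jennessen (2022). A cross-section has no time order, and one observation per unit says little about its dependence. Einmahl and He (2023a) prove consistency for dependent heterogeneous data. Daouia, Hachem and Stupfler (2026) give high-level conditions for limit theorems that allow heterogeneity and serial dependence. For the scales model, the confidence intervals of Einmahl and He (2023b) accommodate a common random multiplier, but not general dependence.

In this paper we show that, when heterogeneity generates the power law, the permutation can do the work of independence. Under independent noise the permutation is irrelevant. Under dependence it determines whether the large scales are aligned with the dependence structure, and we quantify how rare a harmful alignment is. Under the assumptions of Section 2, the results are as follows.

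1. If the permutation is uniformly random, the Hill estimator is asymptotically mixed normal, with variance at most $\gamma^2/k$. No weak dependence condition is needed.
2. The same holds if the permutation has relative entropy $o(\min\{p/\lambda,\sqrt k\})$ with respect to the uniform law, where $\lambda$ is a dependence coefficient.
3. If $\lambda=o(p)$, the approximation holds, to any given accuracy, for all but a fraction $\exp(-c\min\{p/\lambda,\sqrt k\})$ of the fixed permutations.
4. For $p^\delta\le k\le p^{1-\delta}$ and $\lambda$ at least of order $\sqrt k$, the order $\min\{p/\lambda,\sqrt k\}$ cannot be improved.

Two restrictions are unavoidable. First, the tail has to come from the heterogeneity, so i.i.d. marginals are excluded. Second, some permutations have to be excluded. In one of our examples, the Hill estimator has its usual behavior for almost all permutations, while for one permutation no estimator beats the rate $1/\log p$.

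Several earlier ideas are used or are close to ours. Kulik and Soulier (2011) found that a random threshold removes the effect of long memory volatility on the Hill estimator, when the heavy-tailed factor is i.i.d. A similar cancellation occurs here. For a uniform permutation, our limit theorem is a tail version of the combinatorial central limit theorem of Hoeffding (1951). That most weighted sums of dependent variables are nearly mixed normal goes back to Sudakov (1978) and Diaconis and Freedman (1984). Bobkov (2004) proved a concentration result of this kind for sums of uncorrelated variables over subsets. Passing from an entropy bound to a bound on exceptional sets is the idea of Marton (1996). Our main new step is a decomposition of the tail empirical process that trades the entropy of the permutation against the dependence of the noise.

Section 2 contains the general theory and Section 3 treats the heterogeneous scales model. Section 4 concerns optimality. The proofs are in Section 5.

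## 2. Asymptotic theory for dependent heterogeneous extremes

Let $F_1,\dots,F_p$ be distribution functions, with survival functions $T_r$ and left-continuous quantile functions $Q_r$. Let $U=(U_1,\dots,U_p)$ be a random vector in $(0,1)^p$, and let $\pi$ be a random permutation of $1,\dots,p$, independent of $U$. We observe

$$X_i=Q_{\pi(i)}(1-U_i),\qquad i=1,\dots,p. \tag{1}$$

Throughout we require that

$$\frac1p\sum_{i=1}^p\mathbb P(U_i\le v)=v,\qquad 0<v<1. \tag{2}$$

Every copula satisfies (2), and a fixed permutation is a degenerate $\pi$. All these objects may depend on $p$, and limits are taken as $p\to\infty$. The Hill estimator is

$$\widehat\gamma=\frac1k\sum_{i=0}^{k-1}\log X_{p-i:p}-\log X_{p-k:p},$$

defined arbitrarily if $X_{p-k:p}\le0$.

**Assumption 2.1** (Intermediate sequence). $k\to\infty$ and $k/p\to0$.

For a threshold $u_p>0$, write

$$t_r(x)=T_r(u_px^{-\gamma}),\qquad n_p(v,x)=\#\{r:t_r(x)>v\}.$$

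Thus $n_p(v,x)$ counts the marginals whose $(1-v)$-quantile exceeds $u_px^{-\gamma}$.

**Assumption 2.2** (Power law quantiles). There are $\gamma>0$, $\eta\in(0,1/2)$, thresholds $u_p$ and functions $c_p\ge0$ with $\int_0^1c_p(v)\,dv=1$ such that, for every $K>0$,

$$\int_0^1\sup_{0<x\le K}\frac{|n_p(v,x)-kc_p(v)x|}{x^\eta}\,dv=o(\sqrt k).$$

Moving the integral inside the absolute value gives a bias condition on the average distribution, of the form (4) in Einmahl and He (2023b). We require it separately at each quantile level. Something of this kind is needed to cover all copulas: if $U_1=\dots=U_p$, the data are the $(1-U_1)$-quantiles of the marginals.

**Assumption 2.3** (Stability). There is a $\theta\in(0,1)$ such that, for every $K>0$, some constant $C_K$ and all large $p$,

$$\sum_{r=1}^pt_r(x)^\theta\le C_Kkx^\eta,\qquad 0<x\le K.$$

**Assumption 2.4** (Nondegeneracy). The average $\widehat c=p^{-1}\sum_ic_p(U_i)$ satisfies $1/\widehat c=O_{\mathbb P}(1)$.

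This only says that the realized data have an upper tail. It holds for every $U$ if $c_p=c$ is a fixed, positive, nonincreasing function. Indeed, by (2), with probability at least $1-2\varepsilon$ half of the $U_i$ are below $1-\varepsilon$.

We measure the dependence by

$$\lambda_p=\sup_a\ \mathbb E\sup_{0<v\le1}v^{-\theta}\Big(\sum_{i=1}^pa_i\mathbb 1[U_i<v]\Big)^2,$$

where $a$ ranges over the vectors with $\sum_ia_i=0$ and $\sum_ia_i^2=1$. So $\lambda_p$ is large only if some fixed contrast of the coordinates detects where the large values fall. By the Cauchy–Schwarz inequality, the inner supremum is at most $\sum_iU_i^{-\theta}$. Hence, for every $U$,

$$\lambda_p\le p/(1-\theta). \tag{3}$$

We measure the departure of $\pi$ from a uniform permutation by the relative entropy

$$H_p=\sum_\tau\mathbb P(\pi=\tau)\log\big(p!\,\mathbb P(\pi=\tau)\big).$$

The critical size of $H_p$ turns out to be

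$$m_p=\min\{p/\lambda_p,\sqrt k\}.$$

To describe the variance, let $G_p(v)=p^{-1}\sum_i\mathbb 1[U_i<v]$ and define the random $R$-function

$$R_p(x,y)=\frac1k\sum_{r=1}^pG_p\big(t_r(x/\widehat c)\big)\,G_p\big(t_r(y/\widehat c)\big).$$

Let $\nu$ be the signed measure $dx/x-\delta_1(dx)$ on $(0,1]$, and put

$$\rho_p=\iint R_p(x,y)\,\nu(dx)\nu(dy),\qquad\Gamma_p=\max\{1-\rho_p,0\},$$

with $\Gamma_p=0$ if $\widehat c=0$. Since $\rho_p$ is a sum of squares, $0\le\Gamma_p\le1$. Note that $\Gamma_p$ is a function of $U$ alone. Let $\mathcal G_p$ be the law of $\gamma\sqrt{\Gamma_p}\,\mathcal N$, where $\mathcal N$ is standard normal and independent of $U$.

Our first main result is the following.

**Theorem 2.1.** *Under Assumptions 2.1–2.4, if $H_p=o(m_p)$, then for every real $s$,*

$$\mathbb E\big[\exp\{\mathrm is\sqrt k(\widehat\gamma-\gamma)\}\mid U\big]-\exp\{-s^2\gamma^2\Gamma_p/2\}\xrightarrow{\mathbb P}0.$$

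*In particular, the Lévy distance between the law of $\sqrt k(\widehat\gamma-\gamma)$ and $\mathcal G_p$ tends to zero.*

Let $\mathcal I_\alpha=[\widehat\gamma(1-z/\sqrt k),\widehat\gamma(1+z/\sqrt k)]$, with $z=\Phi^{-1}(1-\alpha/2)$, be the confidence interval designed for i.i.d. data.

**Corollary 2.1.** *Under the conditions of Theorem 2.1, $\liminf\mathbb P(\gamma\in\mathcal I_\alpha)\ge1-\alpha$.*

By (3), $m_p$ is bounded away from zero. Hence, for a uniform $\pi$, both results hold without any condition on $\lambda_p$, and coverage then refers to the randomness of both $U$ and $\pi$. If $U$ is exchangeable, the law of the order statistics does not depend on $\pi$, so the distributional conclusions hold for every permutation. When $m_p$ is large, $\pi$ may be far from uniform. For instance, one may place $j$ marginals at will, knowing the law of $U$, and the others uniformly, at a cost $H_p\le j\log p$.

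Our second main result concerns a fixed permutation $\tau$. Write $\mathbb P_\tau$ for the probability when $\pi=\tau$.

**Theorem 2.2.** *Suppose that Assumptions 2.1–2.4 hold and that $\lambda_p=o(p)$. For all $\varepsilon>0$ and $\alpha\in(0,1)$ there is a $c>0$ such that, for large $p$, all but at most $p!\exp(-cm_p)$ permutations $\tau$ satisfy:*

(i) *the law of $\sqrt k(\widehat\gamma-\gamma)$ under $\mathbb P_\tau$ is within Lévy distance $\varepsilon$ of $\mathcal G_p$;*

(ii) $\mathbb P_\tau(\gamma\in\mathcal I_\alpha)\ge1-\alpha-\varepsilon$.

The condition $\lambda_p=o(p)$ can be checked from bivariate distributions. Suppose each $U_i$ is uniform. Let $\Lambda_p\in[1,p]$ be the smallest number such that

$$\operatorname{var}\Big(\sum_ia_i\mathbb 1[U_i\in B]\Big)\le\Lambda_p|B|\sum_ia_i^2$$

for all $a\in\mathbb R^p$ and all intervals $B\subset(0,1)$.

**Proposition 2.1.** *If each $U_i$ is uniform, then $\lambda_p\le C\Lambda_p\log^2(ep/\Lambda_p)$, where $C$ depends only on $\theta$. In particular, $\Lambda_p=o(p)$ implies $\lambda_p=o(p)$.*

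**Example 1.** Let $\varrho_{ij}$ be the maximal correlation of $U_i$ and $U_j$. Then $\Lambda_p$ is at most the operator norm of $(\varrho_{ij})$, and hence at most $(\sum_{i,j}\varrho_{ij})^{1/2}$. So $\Lambda_p=o(p)$ whenever

$$p^{-2}\sum_{i,j}\varrho_{ij}\to0.$$

No rate is needed, and nothing is assumed about triples or larger sets of coordinates. This covers pairwise independent variables and independent clusters of maximal size $o(p)$. For a Gaussian copula, $\varrho_{ij}$ is the absolute value of the underlying correlation. Thus every stationary Gaussian sequence whose correlations tend to zero is covered.

## 3. Leading example: Heterogeneous scales model

Consider

$$X_i=\mu_i+\sigma(p/\pi(i))\,Z_i,\qquad i=1,\dots,p, \tag{4}$$

where $\sigma$ is positive and nondecreasing on $[1,\infty)$. The locations $\mu_i$ and the noise variables $Z_i$ may have any joint distribution. Write $Z_i=Q_Z(1-U_i)$, where $Q_Z$ is the quantile function of the average distribution of the $Z_i$ and $U$ satisfies (2). This is always possible, by randomizing at atoms. We assume that $\pi$ is independent of $U$ and the locations. Put

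$$W_i=\max\{Z_i,0\}^{1/\gamma},\qquad\overline W=\frac1p\sum_iW_i,\qquad\mathrm{Gini}_p=\frac{\sum_{i,j}|W_i-W_j|}{2p^2\overline W},$$

with $0/0=0$.

**Theorem 3.1.** *Suppose that, for some $A,\gamma,\kappa>0$:*

(a) *$\sigma(t)=At^\gamma(1+O(t^{-\kappa}))$ as $t\to\infty$;*

(b) *$p^{-1}\sum_i\mathbb EW_i^{1+\kappa}=O(1)$ and $1/\overline W=O_{\mathbb P}(1)$;*

(c) *$k\to\infty$, $k=o(p^{2\kappa/(1+2\kappa)})$ and $\max_i|\mu_i|=o_{\mathbb P}(k^{-1/2}(p/k)^\gamma)$.*

*Fix $\theta\in(1/(1+\kappa),1)$. Then Theorem 2.1, Corollary 2.1 and Theorem 2.2 hold for the data (4), under their respective conditions on $H_p$ and $\lambda_p$, with $\Gamma_p$ replaced by $\mathrm{Gini}_p$.*

The range of $k$ in (c) is the usual one for a second-order parameter $-\kappa$. The $\mu_i$ can carry an additive market factor. The $Z_i$ can carry sector shocks, common volatility, and persistent differences between the units. Only the heaviest tailed factor has to be assigned at random.

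**Corollary 3.1.** *Assume (a) and (c). Let the $Z_i$ have a common continuous survival function $S$, not depending on $p$, with $0<\mathbb EW_1^{1+\kappa}<\infty$. If $\Lambda_p=o(p)$, then for every $\varepsilon>0$ there is a $c>0$ such that, for large $p$ and all but a fraction*

$$\exp\Big(-c\min\Big\{\frac{p}{\Lambda_p\log^2(ep/\Lambda_p)},\sqrt k\Big\}\Big)$$

*of the permutations $\tau$, the law of $\sqrt k(\widehat\gamma-\gamma)$ under $\mathbb P_\tau$ is within Lévy distance $\varepsilon$ of*

$$\mathrm N\big(0,\gamma^2(1-R(1,1))\big),\qquad R(1,1)=\frac{\int_0^\infty S^2(v^\gamma)\,dv}{\int_0^\infty S(v^\gamma)\,dv}.$$

This is the limit given by Theorems 2.2 and 3.1 of Einmahl and He (2023b) for independent noise. For almost all permutations, it therefore survives every form of dependence in Example 1.

## 4. Optimality

Both terms in $m_p$ are needed.

**Theorem 4.1.** *Fix $\gamma,z,\delta>0$ and $\varepsilon,\theta\in(0,1)$. Let $p^\delta\le k\le p^{1-\delta}$ and $\sqrt k\le b_p\le p$. There are a constant $C$ and a model (4), with identically distributed noise, that satisfies the conditions of Theorem 3.1 and has the following properties for large $p$.*

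(i) *$\lambda_p\le Cb_p$.*

(ii) *For some random permutation with $H_p\le C\min\{p/b_p,\sqrt k\}$, we have $\mathbb P(\sqrt k|\widehat\gamma-\gamma|\le z)\le\varepsilon$.*

(iii) *A fraction at least $\exp(-C\min\{p/b_p,\sqrt k\})$ of the permutations $\tau$ satisfy $\mathbb P_\tau(\sqrt k|\widehat\gamma-\gamma|\le z)\le\varepsilon$.*

In this range, $o(m_p)$ in Theorem 2.1 thus cannot be replaced by $O(m_p)$, and the exponent in Theorem 2.2 has the right order. The case $b_p=p$ shows that $\lambda_p=o(p)$ cannot be dropped if the exceptional fraction is to vanish. We make no claim of optimality when $\lambda_p=o(\sqrt k)$.

At an exceptional permutation, it may be impossible to repair the Hill estimator.

**Example 2.** Take $\mu_i=0$, $\sigma(t)=t^\gamma$ and

$$\log Z_i=d_i\xi+\sqrt{1-d_i^2}\,\xi_i,\qquad d_i=\frac{\log(p/i)}{\log p},$$

where $\xi,\xi_1,\dots,\xi_p$ are independent standard normal. Each $Z_i$ is standard lognormal, and Example 1 gives

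$$\Lambda_p\le1+\sum_id_i^2\le1+2p/\log^2p.$$

So Corollary 3.1 applies whenever $k\to\infty$ and $k\le p^{1-\delta}$.

For the identity permutation, however,

$$\log X_i=d_i(\gamma\log p+\xi)+\sqrt{1-d_i^2}\,\xi_i.$$

The laws of the data for the indices $\gamma$ and $\gamma+2/\log p$ are within total variation distance $2\Phi(1)-1$. Hence any estimator misses one of these two indices by at least $1/\log p$ with probability at least $1-\Phi(1)>0.15$. This is so even if the permutation and the joint law of the noise are known.

## 5. Proofs

### 5.1. Proofs from Section 2

Constants $C$ do not depend on $p$ and may change from line to line. Let $J_r=\pi^{-1}(r)$ and

$$N(x)=\sum_{r=1}^p\mathbb 1[U_{J_r}<t_r(x)],\qquad\overline N(x)=\sum_{r=1}^pG_p(t_r(x))=\frac1p\sum_{i=1}^pn_p(U_i,x).$$

Then $N(x)$ is the number of observations above $u_px^{-\gamma}$. By (2), Assumption 2.2 and Markov's inequality, for every $K$,

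$$\sup_{0<x\le K}x^{-\eta}\,|\overline N(x)-k\widehat cx|=o_{\mathbb P}(\sqrt k). \tag{5}$$

We first decompose $N-\overline N$. Take a set $I$ of $n\le\lceil p/2\rceil$ marginals, relabel them $1,\dots,n$, and reveal $J_1,\dots,J_n$ in turn. Let $w_r$ be the uniform distribution on $\{1,\dots,p\}\setminus\{J_1,\dots,J_{r-1}\}$, so that $w_r\le2w_1$. Let $q_r$ be the conditional distribution of $J_r$ given $J_1,\dots,J_{r-1}$. By independence, conditioning on $U$ as well does not change $q_r$.

Write $\langle\cdot,\cdot\rangle$ for the inner product on $\mathbb R^p$. Put $\ell_r=q_r/w_r$ on the support of $w_r$, and

$$h_r=\langle w_r,\varphi(\ell_r)\rangle,\qquad\varphi(\ell)=\ell\log\ell-\ell+1.$$

The chain rule for relative entropy gives

$$\sum_{r=1}^n\mathbb Eh_r\le H_p. \tag{6}$$

For vectors $f_1,\dots,f_n\in\mathbb R^p$ that are functions of $U$, define

$$g_r=f_r-\frac1{p-r}\sum_{s=r+1}^nf_s.$$

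Then

$$\sum_{r=1}^n\{f_r(J_r)-\langle w_1,f_r\rangle\}=\sum_{r=1}^n\{g_r(J_r)-\langle w_r,g_r\rangle\}. \tag{7}$$

Indeed, the $r$th term on the right is the $r$th increment of $\sum_{s\le r}f_s(J_s)+\sum_{s>r}\langle w_{r+1},f_s\rangle$, because

$$\langle w_{r+1}-w_r,f\rangle=-\{f(J_r)-\langle w_r,f\rangle\}/(p-r).$$

Since $n\le2(p-n)$, the Cauchy–Schwarz inequality also gives, for real $y_1,\dots,y_n$,

$$\sum_{r=1}^n\Big(|y_r|+\frac1{p-r}\sum_{s=r+1}^n|y_s|\Big)^2\le10\sum_{r=1}^ny_r^2. \tag{8}$$

For a cutoff $L\ge e^2$, let

$$q_r^L=q_r\mathbb 1[\ell_r\le L],\qquad\beta_r=q_r(\ell_r>L),\qquad a_r=q_r^L-(1-\beta_r)w_r.$$

The entries of $a_r$ sum to zero. The sum (7) equals $M_L[f]+D_L[f]+B_L[f]$, where

$$\begin{aligned}
M_L[f]&=\sum_r\{g_r(J_r)\mathbb 1[\ell_r(J_r)\le L]-\langle q_r^L,g_r\rangle\},\\
D_L[f]&=\sum_r\langle a_r,g_r\rangle,\\
B_L[f]&=\sum_r\{g_r(J_r)\mathbb 1[\ell_r(J_r)>L]-\beta_r\langle w_r,g_r\rangle\}.
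\end{aligned}$$

The first is a martingale sum for the filtration generated by $U,J_1,\dots,J_r$. The second is the drift caused by moderate departures from uniformity, and the third collects the large departures. With $f_r^x(j)=\mathbb 1[U_j<t_r(x)]$, the sum (7) is the contribution of $I$ to $N(x)-\overline N(x)$.

**Lemma 5.1.** *For $L\ge e^2$ and $0<x\le K$, with $C$ not depending on $L$ or $x$:*

(a) $\mathbb EM_L[f]^2\le20L\sum_r\mathbb E\langle w_1,f_r^2\rangle$;

(b) $\mathbb E\sup_{y\le x}|D_L[f^y]|\le C(Lkx^\eta\lambda_pH_p/p)^{1/2}$;

(c) $\mathbb E\sup_y|B_L[f^y]|\le2\sum_r\mathbb P(\ell_r(J_r)>L)$;

(d) $\sum_r\mathbb E\big(\log\ell_r(J_r)\,\mathbb 1[\ell_r(J_r)>e^2]\big)\le2H_p$.

*Proof.* The $r$th increment of $M_L[f]$ has conditional variance at most $\langle q_r^L,g_r^2\rangle\le2L\langle w_1,g_r^2\rangle$. Now (a) follows from (8), applied coordinatewise.

For (b), note that $(\ell-1)^2\le2L\varphi(\ell)$ for $\ell\le L$, and $1\le\varphi(\ell)$ for $\ell>L$. The function $\ell_r\mathbb 1[\ell_r\le L]$ has mean $1-\beta_r$ under $w_r$. Hence

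$$\|a_r\|^2=\frac{\operatorname{var}_{w_r}(\ell_r\mathbb 1[\ell_r\le L])}{p-r+1}\le\frac2p\big\langle w_r,(\ell_r\mathbb 1[\ell_r\le L]-1)^2\big\rangle\le\frac{4Lh_r}p.$$

Let $\Delta_r=\sup_vv^{-\theta/2}|\sum_ja_r(j)\mathbb 1[U_j<v]|$. The vector $a_r$ is a function of $\pi$, so it is independent of $U$. The definition of $\lambda_p$ and (6) therefore give

$$\sum_r\mathbb E\Delta_r^2\le\lambda_p\sum_r\mathbb E\|a_r\|^2\le4L\lambda_pH_p/p.$$

For all $y\le x$,

$$|D_L[f^y]|\le\sum_r\Delta_r\Big(t_r(x)^{\theta/2}+\frac1{p-r}\sum_{s=r+1}^nt_s(x)^{\theta/2}\Big).$$

Part (b) follows from the Cauchy–Schwarz inequality, (8) and Assumption 2.3.

Part (c) holds because $|g_r|\le1$ for $f=f^y$. Part (d) follows from (6), since $\ell\log\ell\le2\varphi(\ell)$ for $\ell\ge e^2$. ∎

In the next two lemmas we assume the conditions of Theorem 2.1, so that $\lambda_pH_p/p\to0$ and $H_p=o(\sqrt k)$. The first lemma controls the largest observations, by letting the cutoff grow with the level.

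**Lemma 5.2.** *We have*

$$\lim_{\varepsilon\downarrow0}\limsup_{p\to\infty}\frac1{\sqrt k}\,\mathbb E\int_0^\varepsilon|N(x)-\overline N(x)|\frac{dx}x=0.$$

*Proof.* Split the marginals into two sets of size at most $\lceil p/2\rceil$. In each set, use the cutoff $L(x)=e^2x^{-\eta/2}$ at level $x\le1$. By (2) and Assumption 2.3,

$$\sum_r\mathbb E\langle w_1,(f_r^x)^2\rangle=\sum_rt_r(x)\le Ckx^\eta.$$

Parts (a) and (b) of Lemma 5.1 then give

$$\mathbb E|M_{L(x)}[f^x]|+\mathbb E|D_{L(x)}[f^x]|\le C\sqrt k\,x^{\eta/4}.$$

Parts (c) and (d) give

$$\int_0^1\mathbb E|B_{L(x)}[f^x]|\frac{dx}x\le\frac4\eta\sum_r\mathbb E\big(\log\ell_r(J_r)-2\big)_+\le\frac{8H_p}\eta.$$

So the expectation in the lemma is at most $C(\varepsilon^{\eta/4}\sqrt k+H_p)$. ∎

Write $Y_p\approx\mathrm N(0,v_p)$ if $\mathbb E[e^{\mathrm isY_p}\mid U]-e^{-s^2v_p/2}\to0$ in probability for every real $s$. This relation is unaffected by adding $o_{\mathbb P}(1)$ to $Y_p$.

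**Lemma 5.3.** *Let $\zeta_p$ be a signed measure on $(0,K]$ that is a function of $U$ and has total variation bounded by a constant. Put $f_r=\int f_r^x\,\zeta_p(dx)$ and $v_p=k^{-1}\sum_{r=1}^p\operatorname{var}_{w_1}(f_r)$. Then*

$$k^{-1/2}\int(N-\overline N)\,d\zeta_p\approx\mathrm N(0,v_p).$$

*Proof.* We have $|f_r(j)|\le C\mathbb 1[U_j<t_r(K)]$, so $\mathbb Ev_p=O(1)$. Order the marginals so that $t_r(K)$ is nonincreasing in $r$, and put

$$n=\big\lfloor k\min\{k,p/k\}^{1/4}\big\rfloor.$$

Assumption 2.3 gives $t_r(K)^\theta\le Ck/r$. Since $n/k\to\infty$,

$$\sum_{r>n}t_r(K)\le(Ck/n)^{(1-\theta)/\theta}\,Ck=o(k). \tag{9}$$

Apply the decomposition with $L=e^2$ to $I=\{1,\dots,n\}$ and to each of two halves of the remaining marginals. The terms $D_L$ and $B_L$ are linear in $f$. By Lemma 5.1(b)–(d), they are $o_{\mathbb P}(\sqrt k)$ for all three sets. For the two halves, $M_L[f]=o_{\mathbb P}(\sqrt k)$ by Lemma 5.1(a) and (9). Also by (9), the terms $r>n$ contribute $o_{\mathbb P}(1)$ to $v_p$.

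It remains to treat $M_L[f]$ for $I=\{1,\dots,n\}$. Its increments are bounded by a constant, and the $r$th has conditional variance $\operatorname{var}_{q_r}(g_r\mathbb 1[\ell_r\le L])$. We have

$$|g_r-f_r|\le Cn/p,\qquad\|w_r-w_1\|_1\le2n/p,\qquad\|q_r-w_r\|_1\le\sqrt{2h_r},\qquad\beta_r\le h_r,$$

where the third bound is Pinsker's inequality. By (6),

$$\mathbb E\sum_{r=1}^n\big|\operatorname{var}_{q_r}(g_r\mathbb 1[\ell_r\le L])-\operatorname{var}_{w_1}(f_r)\big|\le C\big(n^2/p+\sqrt{nH_p}+H_p\big)=o(k).$$

Thus the total conditional variance of $M_L[f]/\sqrt k$ is $v_p+o_{\mathbb P}(1)$.

We use the martingale central limit theorem (Hall and Heyde (1980), Corollary 3.1): a martingale sum with uniformly vanishing increments, whose total conditional variance converges in probability to a constant $v$, converges in law to $\mathrm N(0,v)$. By Markov's inequality, there are sets of values of $U$, of probability arbitrarily close to one, on which $v_p$ is bounded and the conditional expectation of the variance error tends to zero uniformly. Take any sequence of values from these sets, and apply the theorem conditionally, along subsequences on which $v_p$ converges. This gives the claim. ∎

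The next lemma is the usual linearization of the Hill estimator. It needs no assumption on the model.

**Lemma 5.4.** *Let $k\to\infty$ and let $x_0$ be a positive random variable. Suppose that $N(x_0)=k+O_{\mathbb P}(\sqrt k)$ and that, for every real $t$,*

$$N(x_0(1+t/\sqrt k))-N(x_0)=t\sqrt k+o_{\mathbb P}(\sqrt k). \tag{10}$$

*Then $X_{p-k:p}/(u_px_0^{-\gamma})\to1$ in probability, and*

$$\sqrt k(\widehat\gamma/\gamma-1)=k^{-1/2}\int N(x_0x)\,\nu(dx)+o_{\mathbb P}(1).$$

*Proof.* By monotonicity, (10) holds uniformly for $t$ in compact sets. Hence, with probability tending to one, $X_{p-k:p}=u_px_*^{-\gamma}$ for some $x_*>0$. Since $N(x)>k$ if and only if $x>x_*$,

$$\sqrt k(x_*/x_0-1)=-(N(x_0)-k)/\sqrt k+o_{\mathbb P}(1).$$

Between $x_0$ and $x_*$ we have $N=k+O_{\mathbb P}(\sqrt k)$. Therefore

$$\frac{k\widehat\gamma}\gamma=\int_0^{x_*}N(x)\frac{dx}x=\int_0^{x_0}N(x)\frac{dx}x-(N(x_0)-k)+o_{\mathbb P}(\sqrt k).\qquad∎$$

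We also need the identity

$$\iint\min\{ax,by\}\,\nu(dx)\nu(dy)=\min\{a,b\},\qquad a,b\ge0. \tag{11}$$

For $0<a\le b$, write the minimum as $\int_0^\infty\mathbb 1[t<ax]\mathbb 1[t<by]\,dt$. The left side becomes $\int_0^a(\log(a/t)-1)(\log(b/t)-1)\,dt$, which equals $a$.

**Proof of Theorem 2.1.** Let $x_0=1/\widehat c$. By Assumption 2.4, it suffices to work on the event $\{x_0\le K/2\}$, for an arbitrary fixed $K$. This event is determined by $U$, and off it we set the measures $\zeta_p$ below equal to zero. By (5),

$$\overline N(x_0x)=kx+x^\eta\,o_{\mathbb P}(\sqrt k),\qquad\text{uniformly in }0<x\le2. \tag{12}$$

Lemma 5.3 with $\zeta_p=\delta_{x_0}$ gives $N(x_0)=k+O_{\mathbb P}(\sqrt k)$. Next take $\zeta_p=\delta_{x_1}-\delta_{x_0}$, where $x_1=x_0(1+t/\sqrt k)$. Then

$$v_p\le|\overline N(x_1)-\overline N(x_0)|/k=o_{\mathbb P}(1),$$

so (10) follows from Lemma 5.3 and (12). As $\int x\,\nu(dx)=0$, Lemma 5.4 and (12) yield

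$$\sqrt k(\widehat\gamma/\gamma-1)=k^{-1/2}\int(N-\overline N)(x_0x)\,\nu(dx)+o_{\mathbb P}(1). \tag{13}$$

By Lemma 5.3, the part of (13) over $(\varepsilon,1]$ is $\approx\mathrm N(0,v_{p,\varepsilon})$, where

$$v_{p,\varepsilon}=\iint_{(\varepsilon,1]^2}\Big\{\frac1k\overline N(x_0\min\{x,y\})-R_p(x,y)\Big\}\nu(dx)\nu(dy).$$

By Lemma 5.2, the part over $(0,\varepsilon]$ tends to zero in probability as $p\to\infty$ and then $\varepsilon\downarrow0$. Moreover, uniformly on $(0,1]^2$,

$$0\le R_p(x,y)\le k^{-1}\overline N(x_0\min\{x,y\})=O_{\mathbb P}(1)\min\{x,y\}^\eta, \tag{14}$$

and $\min\{x,y\}^\eta$ is integrable with respect to $|\nu|\otimes|\nu|$. So $v_{p,\varepsilon}-v_{p,0}$ tends to zero in the same iterated sense.

Finally, (11) and (12) give $v_{p,0}=1-\rho_p+o_{\mathbb P}(1)$. Since $v_{p,0}\ge0$, this equals $\Gamma_p+o_{\mathbb P}(1)$, which proves the first statement. For the second, take expectations and pass to subsequences along which $\Gamma_p$ converges in law. ∎

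**Proof of Corollary 2.1.** Along such a subsequence, $\sqrt k(\widehat\gamma-\gamma)/\widehat\gamma$ converges in law to $\sqrt\Gamma\mathcal N$, with $\Gamma\in[0,1]$ independent of $\mathcal N$. The limit gives probability at least $1-\alpha$ to the open interval $(-z,z)$. ∎

**Proof of Theorem 2.2.** Note that $m_p\to\infty$, so we may treat (i) and (ii) separately.

If the assertion for (i) is false, then along a subsequence a fraction $\exp(-o(m_p))$ of the permutations violates (i). We may assume that $\mathcal G_p$ converges weakly to a law $\mathcal G$. The Lévy ball of radius $\varepsilon/2$ around $\mathcal G$ contains a neighborhood

$$\Big\{\mathcal L:\Big|\int\phi_j\,d(\mathcal L-\mathcal G)\Big|<\delta,\ j=1,\dots,d\Big\},$$

with bounded continuous functions $\phi_j$.

Along a further subsequence, there are a fixed $\phi\in\{\pm\phi_1,\dots,\pm\phi_d\}$ and sets $\mathcal B_p$, containing a fraction at least $\exp(-o(m_p))/(2d)$ of all permutations, such that

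$$\mathbb E_\tau\,\phi\big(\sqrt k(\widehat\gamma-\gamma)\big)\ge\int\phi\,d\mathcal G+\delta,\qquad\tau\in\mathcal B_p.$$

Let $\pi$ be uniform on $\mathcal B_p$. Then $H_p=o(m_p)$, and averaging the last inequality over $\mathcal B_p$ contradicts Theorem 2.1.

For (ii), let $\pi$ be uniform on the permutations that violate (ii), and use Corollary 2.1 in the same way. ∎

**Proof of Proposition 2.1.** We use Rademacher–Menshov chaining. Fix a unit vector $a$ with $\sum_ia_i=0$, and put

$$Y(B)=\sum_ia_i\mathbb 1[U_i\in B],\qquad Y^+(B)=\sum_i|a_i|\mathbb 1[U_i\in B].$$

For intervals $B$, we have $\mathbb EY(B)^2\le\Lambda_p|B|$ and $\mathbb EY^+(B)^2\le\Lambda_p|B|+p|B|^2$.

Let $\mathcal D_l$ be the partition of $[0,1)$ into dyadic intervals of length $2^{-l}$, and let $e(B)$ be the right endpoint of $B$. Fix an integer $d\ge0$. For $v\ge2^{-d}$, the interval $[0,v)$ is a disjoint union of at most one member of each of $\mathcal D_0,\dots,\mathcal D_d$ and a subset of one member of $\mathcal D_d$. All these members satisfy $e(B)\le2v$. Thus

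$$\frac{Y([0,v))^2}{v^\theta}\le2(d+2)\Big\{\sum_{l=0}^d\sum_{B\in\mathcal D_l}\frac{Y(B)^2}{e(B)^\theta}+\sum_{B\in\mathcal D_d}\frac{Y^+(B)^2}{e(B)^\theta}\Big\}.$$

Since $\sum_{B\in\mathcal D_l}|B|e(B)^{-\theta}\le1/(1-\theta)$, the right side has expectation at most $C(d+2)\{(d+2)\Lambda_p+p2^{-d}\}$.

For $v<2^{-d}$, the left side is at most $\sum_iU_i^{-\theta}\mathbb 1[U_i<2^{-d}]$, which has expectation $p2^{-d(1-\theta)}/(1-\theta)$. Take $d=\lceil(1-\theta)^{-1}\log_2(p/\Lambda_p)\rceil$. ∎

### 5.2. Proofs from Section 3

**Proof of Theorem 3.1.** First let all $\mu_i=0$. Then (4) is (1), with $Q_r=\sigma(p/r)Q_Z$. By (b), $\omega_p=\mathbb E\overline W$ is bounded away from $0$ and $\infty$. Put

$$u_p=A(\omega_pp/k)^\gamma,\qquad c_p(v)=\max\{Q_Z(1-v),0\}^{1/\gamma}/\omega_p.$$

Then $\widehat c=\overline W/\omega_p$, so Assumption 2.4 holds. Also $\int c_p^{1+\kappa}=O(1)$. Assumption 2.1 follows from (c).

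For $y>0$, let $s=(A/y)^{1/\gamma}$, and let $S_\sigma(y)$ be the length of the interval $\{w\in(0,1]:\sigma(1/w)>y\}$. By (a), for all $y>0$,

$$S_\sigma(y)\le Cs,\qquad|S_\sigma(y)-s|\le Cs^{1+\kappa}.$$

The number of $r\le p$ with $\sigma(p/r)>y$ differs from $pS_\sigma(y)$ by at most $\min\{1,pS_\sigma(y)\}$. If $Q_Z(1-v)>0$, take $y=u_px^{-\gamma}/Q_Z(1-v)$, for which $s=kc_p(v)x/p$. This gives

$$|n_p(v,x)-kc_p(v)x|\le Ck(k/p)^\kappa(c_p(v)x)^{1+\kappa}+C(kc_p(v)x)^{1/4}.$$

If $Q_Z(1-v)\le0$, the left side is zero. By (c), Assumption 2.2 follows with $\eta=1/4$.

Next, $\sigma(t)\le Ct^\gamma$ and Markov's inequality give

$$t_r(x)\le\min\{1,C(kx/r)^{1+\kappa}\}.$$

Since $\theta(1+\kappa)>1$, we obtain $\sum_rt_r(x)^\theta\le Ckx$. This proves Assumption 2.3.

To identify $\Gamma_p$, note that $t_r(x)$ is nonincreasing in $r$. Therefore

$$R_p(x,y)=\frac1{kp^2}\sum_{i,j}\min\{n_p(U_i,x/\widehat c),\,n_p(U_j,y/\widehat c)\}.$$

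By Assumption 2.2, this is within $o_{\mathbb P}(1)$, uniformly on $(0,1]^2$, of

$$\frac1{p^2\overline W}\sum_{i,j}\min\{W_ix,W_jy\}.$$

The last function is at most $\min\{x,y\}$, and $R_p$ obeys (14). We may therefore integrate with respect to $\nu\otimes\nu$. By (11),

$$\rho_p=\frac1{p^2\overline W}\sum_{i,j}\min\{W_i,W_j\}+o_{\mathbb P}(1)=1-\mathrm{Gini}_p+o_{\mathbb P}(1).$$

Finally, adding the $\mu_i$ moves each order statistic by at most $\max_i|\mu_i|$. By Lemma 5.4, the reciprocal of $X_{p-k:p}$ is $O_{\mathbb P}((k/p)^\gamma)$. So (c) implies that $\widehat\gamma$ changes by $o_{\mathbb P}(k^{-1/2})$, and the conclusion of Theorem 2.1 is unaffected. The proofs of Corollary 2.1 and Theorem 2.2 use only that conclusion. ∎

**Proof of Corollary 3.1.** Let $\widehat S(v)=p^{-1}\sum_i\mathbb 1[W_i>v]$ for $v>0$. It has mean $S(v^\gamma)$ and variance at most $\Lambda_p/p\to0$. Since $\mathbb E|\widehat S(v)-S(v^\gamma)|\le2S(v^\gamma)$, dominated convergence gives

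$$\mathbb E\int_0^\infty|\widehat S(v)-S(v^\gamma)|\,dv\to0.$$

Hence $\overline W=\int\widehat S\to\mathbb EW_1>0$ in probability, so (b) holds. Also

$$\mathrm{Gini}_p=1-\frac{\int\widehat S^2}{\int\widehat S}\xrightarrow{\mathbb P}1-R(1,1).$$

Now apply Theorem 3.1 and Proposition 2.1. ∎

### 5.3. Proofs from Section 4

We need a standard maximal inequality. If the $U_i$ are independent, with densities at most $2$, then

$$\mathbb E\sup_{0<v\le1}v^{-\theta}\Big(\sum_ia_i\{\mathbb 1[U_i<v]-\mathbb P(U_i<v)\}\Big)^2\le C\sum_ia_i^2. \tag{15}$$

To see this, symmetrize with independent signs. Given $U$, the symmetrized sum is a martingale in $v$. By Doob's inequality, its squared supremum over $v\le2^{-l}$ has expectation at most $C2^{-l}\sum_ia_i^2$. Multiply by $2^{(l+1)\theta}$ and sum over $l\ge0$.

**Proof of Theorem 4.1.** Take $\mu_i=0$, $\sigma(t)=t^\gamma$ and $Z_i=\mathbb 1[U_i<1/2]$, with uniform $U_i$ specified below. In both constructions $\overline W\to1/2$ in probability, so the conditions of Theorem 3.1 hold for large $\kappa$. Let $D$ be a large constant. For each $p$ we use one of two constructions.

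*Case 1: $p/b_p\le\sqrt k$.* Give the coordinates fixed signs $s_i=\pm1$ with $|\sum_is_i|\le1$. Put $d=\sqrt{b_p/p}$, and let $\xi=\pm1$ be a fair sign. Given $\xi$, let the $U_i$ be independent, with density $1+ds_i\xi$ on $(0,1/2)$ and $1-ds_i\xi$ on $(1/2,1)$. Each $U_i$ is uniform.

For a unit vector $a$ with zero sum, the conditional mean of $\sum_ia_i\mathbb 1[U_i<v]$ is $d\xi\min\{v,1-v\}\sum_ia_is_i$. Its square is at most $b_pv^2$. Together with (15), applied given $\xi$, this yields $\lambda_p\le Cb_p$.

Put $n_0=\lfloor k/2\rfloor$ and $e_0=D/\sqrt k$. Note that $e_0/d\le Dk^{-1/4}\to0$. For $r=1,\dots,3k$, draw independent signs, with mean $e_0/d$ for $r\le n_0$ and mean $0$ otherwise. Choose $J_r$ uniformly among the unused coordinates that carry the $r$th sign. Then complete the permutation uniformly.

Let $S_r$ be the sum of the first $r$ drawn signs, so that $\mathbb ES_r^2\le3k+k^2(e_0/d)^2$. Under $w_r$, the probability of a positive sign differs from $1/2$ by at most $(|S_{r-1}|+1)/p$, which tends to zero. The relative entropy of two Bernoulli laws with parameters near $1/2$ is at most a constant times the squared difference of the parameters. The chain rule therefore gives

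$$H_p\le C\Big\{k(e_0/d)^2+\frac{k\,(k+k^2(e_0/d)^2)}{p^2}\Big\}\le C(D^2p/b_p+1).$$

*Case 2: $p/b_p>\sqrt k$.* Put $n_0=\lceil D\sqrt k/\log k\rceil$ and $e_0=1$. Let $U_1=\dots=U_{n_0}$, and let $U_{n_0},U_{n_0+1},\dots,U_p$ be independent. Put $\xi=2Z_1-1$.

Merging the first $n_0$ coefficients in (15) gives $\lambda_p\le Cn_0\le Cb_p$. Let $\pi$ be uniform on the permutations that map $\{1,\dots,n_0\}$ onto itself. Since $k\ge p^\delta$,

$$H_p\le n_0\log p\le CD\sqrt k.$$

*The estimator.* In both cases, given $\xi$, the variables $Y_r=Z_{J_r}$, $r\le3k$, are independent Bernoulli variables with means

$$\tfrac12\big(1+\xi e_0\mathbb 1[r\le n_0]\big).$$

With $u_p=(p/(2k))^\gamma$, we have $N(x)=\sum_{r<2kx}Y_r$. Since $n_0e_0=O(\sqrt k)$ and $n_0\le k$, Lemma 5.4 applies with $x_0=1$. It gives

$$\sqrt k(\widehat\gamma/\gamma-1)=\frac1{\sqrt k}\sum_{r<2k}\Big(\log\frac{2k}r-1\Big)Y_r+o_{\mathbb P}(1).$$

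Given $\xi$, the main term has variance at most $1/2+o(1)$. By Stirling's formula, its conditional mean is

$$\frac{\xi e_0n_0}{2\sqrt k}\log\frac{2k}{n_0}+o(1).$$

The absolute value of this mean tends to $D(\log4)/4$ in Case 1 and to $D/4$ in Case 2. By Chebyshev's inequality, we can choose $D$ so that, for large $p$,

$$\mathbb P(\sqrt k|\widehat\gamma-\gamma|\le z)\le\varepsilon/2.$$

This proves (i) and (ii).

For (iii), let $\mathcal B$ be the set of $\tau$ with $\mathbb P_\tau(\sqrt k|\widehat\gamma-\gamma|\le z)\le\varepsilon$. By Markov's inequality, $\mathbb P(\pi\in\mathcal B)\ge1/2$. Relative entropy does not increase when $\pi$ is replaced by $\mathbb 1[\pi\in\mathcal B]$, so

$$H_p\ge\tfrac12\log(p!/|\mathcal B|)-\log2.$$

Hence $|\mathcal B|/p!\ge e^{-2H_p}/4$. As $\min\{p/b_p,\sqrt k\}\ge1$, this gives (iii) after enlarging $C$. ∎
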